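# The price of measuring first in inductive quantum learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum learner that answers $n$ test instances without signalling between them can be imitated by one that first measures its training set. Monràs, Sentís and Wittek bounded the change in risk by $O(n^{-1/6})$, with a constant that grows with the training register. We prove the bound $d_X^2d_Y^2/n$ for every training register, where $d_X$ and $d_Y$ are the dimensions of an instance and of an answer, and we prove lower bounds with the same dependence on the dimensions. For binary labels the worst-case gap is $\Theta(\min\{1,d_X^2/n\})$ for all $n$ and $d_X\ge2$. For $d_Y\ge d_X\ge2$ it is $\Theta(d_X^2d_Y^2/n)$ for large $n$. We also remove the non-signalling assumption when the average test state is known. The optimal rate is then $n^{-1/2}$.

---

Quantum data are costly to store. A learner would like to measure its training set once, keep a classical hypothesis, and use it on every later query. Such *measure-first* protocols can be much weaker than general ones [2], but they are easier to implement and they admit generalization bounds [3]. This Letter asks how many test instances it takes before measuring first costs almost nothing.

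Monràs, Sentís and Wittek [1] identified inductive learning with the absence of signalling between test instances. They showed that every such protocol is matched by a measure-first one up to $O(n^{-1/6})$, with a prefactor proportional to the dimension $d_A$ of the training register. Berta, Borderi, Fawzi and Scholz [4] obtained an error $\mathrm{poly}(d_Xd_Y)\sqrt{\log d_A/n}$ for Choi states and asked for the optimal dependence on the dimensions. Related constrained de Finetti theorems appear in [11]. Ye, Bergh and Datta [5] treat $k$ retained systems without a training register. They obtain domination in the completely positive order, with leading error of order $k\,d_X^2d_Y/\sqrt n$ and without assuming non-signalling. When there are no test inputs, the problem reduces to extendibility of states, where the rate $1/n$ is well known [6–8]. Sharp results for states are given in [9,10].

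Here we prove that the constant known for states survives the presence of quantum inputs. We then show that the resulting bound has the right dependence on the dimensions, which takes most of the work. In particular, a binary classifier of $d_X$-dimensional states can keep a constant advantage over all measure-first strategies for order $d_X^2$ queries, and no longer.

*Classical inductive learning.* With classical data, a non-signalling protocol has exactly the risk of a two-phase protocol [1]. The same is true of a signalling, or transductive, protocol if the input distribution is known, because the learner can simulate the other $n-1$ instances afresh for each query. Both arguments copy the training set. We will see that their quantum versions hold approximately, at different rates.

*Quantum learning.* We use the framework of [1], with finite-dimensional registers.

**Definition 1.** A protocol is a channel $\mathbb Q:AX_{1:n}\to Y_{1:n}$. It is *non-signalling* if, for each $i$, its output on $Y_i$ equals $\mathbb Q_i(\rho_{AX_i})$ for some channel $\mathbb Q_i$. We then write $\bar{\mathbb Q}_1=\frac1n\sum_i\mathbb Q_i$. A protocol is *measure-first* if it has the form
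$$\tilde{\mathbb Q}=\int\hat{\mathcal M}(dg)\otimes\Phi_g^{\otimes n},$$
where $\mathcal M$ is a POVM on $A$ and the $\Phi_g:X\to Y$ are channels.

**Definition 2.** A problem consists of states $\rho_A$, $\rho_{XY'}$ and an observable $0\le S\le I$ on $YY'$. The risk $\mathbf E[\mathbb Q]$ is the expectation of $\frac1n\sum_iS_{Y_iY_i'}$ in $(\mathbb Q\otimes\mathrm{id})(\rho_A\otimes\rho_{XY'}^{\otimes n})$. The worst-case gap is
$$\Gamma_n(d_X,d_Y)=\sup_{A,\ \mathbb Q\text{ non-signalling}}\ \inf_{\tilde{\mathbb Q}\text{ measure-first}}\ \sup_{\text{problems}}\big|\mathbf E[\mathbb Q]-\mathbf E[\tilde{\mathbb Q}]\big|.$$

**Theorem 1 (Approximation).** Let
$$\varepsilon_n=\frac{d_X^2d_Y^2-1}{n+d_X^2d_Y^2-1}.$$

(a) For every non-signalling $\mathbb Q$ there are a measure-first $\tilde{\mathbb Q}$ and a channel $\mathcal N:AX\to Y$ with
$$\tilde{\mathbb Q}_1=(1-\varepsilon_n)\bar{\mathbb Q}_1+\varepsilon_n\mathcal N .$$
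In particular, $\Gamma_n\le\varepsilon_n$.

(b) For every protocol $\mathbb Q$, signalling or not, and every state $\rho_X$, there is a measure-first $\tilde{\mathbb Q}$ such that $|\mathbf E[\mathbb Q]-\mathbf E[\tilde{\mathbb Q}]|\le\sqrt{\varepsilon_n}$ in all problems with marginal $\rho_X$.

**Theorem 2 (Optimality).** There is a universal $c>0$ such that the following hold.

(a) For all $n\ge1$ and $d_X,d_Y\ge2$,
$$\Gamma_n\ge c\min\{1,d_X^2/n\}.$$

(b) For all $d_X\ge1$ and $d_Y\ge3$,
$$\liminf_{n\to\infty}n\Gamma_n\ge c\,d_Y^2\min\{d_X,d_Y\}^2.$$

(c) Let $d_A=d_X=2$ and $d_Y=3$. For each $n$ there is a protocol $\mathbb Q$ such that every measure-first $\tilde{\mathbb Q}$ has $\mathbf E[\tilde{\mathbb Q}]-\mathbf E[\mathbb Q]\ge1/(28\sqrt n)$ in some problem with $\rho_X=I/2$.

The proofs are in the Supplemental material.

*Discussion.* Neither exponent in $d_X^2d_Y^2$ can be lowered, and the product is attained up to a constant when $d_Y\ge d_X\ge2$. Theorem 1(a) needs non-signalling only for single outputs, while the protocols in Theorem 2(a,b) satisfy it for every subset of outputs. The conclusions therefore hold under either definition. Theorems 1(b) and 2(c) show what the assumption is worth: it improves the optimal rate from $n^{-1/2}$ to $n^{-1}$.

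The proof in [1] estimates a Choi state and then repairs its normalization. We use a measurement whose outcomes are already Stinespring isometries, so no repair is needed. This combines the symmetric-subspace argument of [6], in the operator form pointed out in [5], with Haar-random dilations of the kind used in channel learning [12].

For the lower bounds, the training state is essentially a multimode coherent state. The learner behaves as if it had drawn a hypothesis from a quasiprobability distribution that is sharper than any measurement allows. This is in the spirit of the benchmarks for coherent states [13]. Such a rule is automatically non-signalling, and the difficulty is complete positivity. We obtain it by placing the sharper modes in a nearly Euclidean subspace of the trace class [14].

*Outlook.* Our bounds do not match when $1\ll d_Y\ll d_X$, and Theorem 2(b) is asymptotic in $n$. The hard training states are general states, as the framework of [1] permits. It remains open whether the same gaps occur for training sets made of copies of $\rho_{XY'}$.

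## Supplemental material: Proof of the main results

Choi matrices are unnormalized, and inequalities between maps refer to the completely positive order. Inner products are antilinear in the first argument, and $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm. The lemmas are proved in the last section.

### The approximation

Let $d=d_X$ and let $Z$ have dimension $D\ge d$. For $V:X\to Z$ put $|V\rangle=\sum_a|a\rangle\otimes V|a\rangle$. Let $dV$ be the Haar probability measure on isometries, and let $\Pi_n$ project onto $\mathrm{Sym}^n(X\otimes Z)$. With permutations acting **on $X^{\otimes n}$ only**, define
$$G_n=\sum_{\pi\in S_n}D^{\mathrm{cycles}(\pi)}\pi,\qquad \Theta=\sum_{i<n}(i\ n).$$
We use a standard form of the Weingarten and Jucys identities [16].

**Lemma 1.** $G_n$ is positive definite and commutes with $\Pi_n$ and $G_{n-1}$. Moreover, $G_n=G_{n-1}(D+\Theta)$ and
$$\int|V\rangle\langle V|^{\otimes n}dV=n!\,G_n^{-1}\Pi_n .$$

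*Proof of Theorem 1.* Symmetrizing $\mathbb Q$ over the test instances changes neither its risk nor $\bar{\mathbb Q}_1$. We may therefore assume that its Choi matrix $J$ is permutation invariant. Put $Z=Y\otimes\mathbb C^{d_Xd_Y}$, so that $dD=d_X^2d_Y^2$.

Fix a state $\rho=\sum_ap_a|a\rangle\langle a|$ on $X$, and take Choi matrices in this basis. Vectorize $\sqrt J$ and apply $\rho^{1/2}$ to each $X_i$. This gives a vector
$$\psi\in AA'\otimes\mathrm{Sym}^n(X\otimes Z)$$
whose marginal on $AX_{1:n}$ is $I_A\otimes\rho^{\otimes n}$.

By Lemma 1, the vectors $\chi^n_V=(G_n/n!)^{1/2}|V\rangle^{\otimes n}$ resolve $\Pi_n$. Put $\psi_V=(I\otimes\langle\chi_V^n|)\psi\in AA'$. Then
$$\mathcal M(dV)=\big(\mathrm{tr}_{A'}\psi_V\psi_V^\dagger\big)^{\top}dV$$
is a POVM. Let $\Phi_V:X\to Y$ be the channel with Stinespring isometry $V$. These define $\tilde{\mathbb Q}$. The Choi matrix $\tilde J$ of $\tilde{\mathbb Q}_1$ is the $AXY$ marginal of the function $V\mapsto\psi_V\otimes|V\rangle$, viewed as a vector in $L^2(dV)\otimes AA'XZ$.

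Lemma 1 also gives
$$\int\psi_V\otimes\chi_V^{n-1}\otimes|V\rangle\,dV=\Big(\frac{G_{n-1}}{(n-1)!}\Big)^{1/2}\Big(\frac{G_n}{n!}\Big)^{-1/2}\psi=H\psi,$$
where $H=\sqrt n\,(D+\Theta)^{-1/2}$. The map $f\mapsto\int f(V)\chi_V^{n-1}dV$ is a contraction, since its product with its adjoint is $\Pi_{n-1}$. Applying a contraction to a factor that is then traced out can only decrease the marginal. Since $H$ acts only on $X_{1:n}$, we conclude that
$$\tilde J\ \ge\ \mathrm{tr}_{X_{1:n-1}}[H\omega H],\tag{1}$$
where $\omega$ is the marginal of $\psi$ on $AX_{1:n}Y_n$.

(a) Take $\rho=I/d$. Non-signalling gives $\omega=d^{-n}I_{X_{1:n-1}}\otimes J_1$, where $J_1$ is the Choi matrix of $\bar{\mathbb Q}_1$. Since $H$ commutes with all $U^{\otimes n}$, we have $\mathrm{tr}_{X_{1:n-1}}H=d^{n-1}hI$ with $h=d^{-n}\mathrm{tr}H$. Expanding
$$\mathrm{tr}_{X_{1:n-1}}[(H-h)\omega(H-h)]\ge0$$
shows that the right side of (1) is at least $h^2J_1/d$. Now $d^{-n}\mathrm{tr}\,\Theta=(n-1)/d$, so Jensen's inequality yields
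$$\frac{h^2}{d}\ge\frac{n}{dD+n-1}=1-\varepsilon_n .$$
Thus $\tilde{\mathbb Q}_1-(1-\varepsilon_n)\bar{\mathbb Q}_1$ is completely positive. It multiplies traces by $\varepsilon_n$, which proves (a).

(b) Take $\rho=\rho_X$. Given $\rho_A$, let $\xi=(\rho_A^\top)^{1/2}\psi$, a unit vector. Its $X_nY_n$ marginal is the last output of $\mathbb Q$ together with a purifying reference for the last input. By (1), the corresponding state for $\tilde{\mathbb Q}$ dominates the marginal of $\rho_{X_n}^{1/2}H\xi$. By monotonicity and Uhlmann's theorem, the root fidelity of the two states is at least
$$\begin{aligned}\langle\xi,\rho_{X_n}^{1/2}H\xi\rangle&=\sum_ap_a^{3/2}\,\mathrm{tr}\big[(\rho^{\otimes(n-1)}\otimes|a\rangle\langle a|)H\big]\\&\ge\sum_{a:\,p_a>0}p_a\Big(\frac{D+(n-1)p_a}{np_a}\Big)^{-1/2}\ \ge\ \sqrt{1-\varepsilon_n}.\end{aligned}$$
Both inequalities are Jensen's. The trace distance is therefore at most $\sqrt{\varepsilon_n}$. Every $\rho_{XY'}$ with marginal $\rho_X$ is obtained from the purification by a channel on the reference, and (b) follows. ∎

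### The lower bounds

From now on $d$ is a parameter. Let $\mathcal W$ be a direct sum of copies of the matrix space $M_d(\mathbb C)$, of total dimension $m$. Let $\|w\|_*^2$ be the sum of the squared operator norms of the blocks of $w$, so that $|w|^2\le d\|w\|_*^2$. The geometric input is a matrix version of Kashin's representation [14,15].

**Lemma 2.** There is a universal $\kappa\ge1$ with the following property. For every $d$, there is a complex subspace $\mathcal P_0\subseteq M_d$ of dimension at least $d^2/2$ such that each $\alpha\in\mathcal P_0$ is the orthogonal projection of a matrix $a$ with $\|a\|_\infty\le\kappa|\alpha|/\sqrt d$.

Let $P$ project each block onto $\mathcal P_0$, and let $p$ be the rank of $P$. For $x,\theta\in\mathcal W$ write
$$y=Px,\quad z=P^\perp x,\quad \alpha=P\theta,\quad\beta=P^\perp\theta.$$
Given $N>0$, set $t=d/N$ and $s=t/\kappa^2$, and define
$$w=\sqrt s\,y+\sqrt t\,z,\qquad \tau=\tfrac52\sqrt s\,\alpha+4\sqrt t\,\beta .$$
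Here $\theta$ will label the training state, $w$ the hypothesis, and $\tau$ the target. Define
$$k_x^\pm(\theta,\theta')=\frac{2^p}{\pi^m}e^{-2|y|^2-|z|^2}g_x(\theta)\overline{g_x(\theta')}\,e^{\pm\langle\alpha',\alpha\rangle},\qquad g_x(\theta)=e^{2\langle y,\alpha\rangle+\langle\beta,z\rangle}.$$
The kernels $k_x^+$ and $k_x^++k_x^-$ are positive semidefinite, by the power series of $\exp$ and $\cosh$. The kernel $k_x^-$ is not, but it becomes so after integration against the following functions.

Call a matrix function of $w$ *$N$-admissible* if it is a sum or integral, with positive weights, of functions
$$F(w)F(w)^\dagger e^{-|u+Lw|^2}.\tag{2}$$
Here $F$ is a matrix of holomorphic polynomials, $u$ is a vector, and $L$ is a complex linear map with $|Lw|^2\le N\|w\|_*^2$. Under tensor products the parameters $N$ add. A family of maps is admissible if its Choi matrix is.

**Lemma 3 (Positivity).** If $\mathcal G$ is bounded and $N$-admissible, then $\int k_x^-(\theta,\theta')\mathcal G(w)\,dx$ is a positive semidefinite matrix-valued kernel.

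**Lemma 4 (Resolvents).** Let $v(w)$ be a complex-affine matrix function with $l$ columns and $\|v(w)-v(0)\|_\infty^2\le\gamma\|w\|_*^2$. Put $T=(I+v^\dagger v)^{-1}$. Let $\mathcal T$ be one of the following:

- $T^{\otimes k}$ or its transpose, with $k+l^2\le4n$;
- $(\det T)^k$, with $kl\le4n$.

Then there is an $8\gamma n$-admissible $\mathcal G$ with $(1-e^{-n})\mathcal T\le\mathcal G\le\mathcal T$ for all $w$.

Let $d\mu=(3/\pi)^me^{-4|\theta|^2}d\theta$. Write $\mathbb E$ for expectation under $k_x^-(\theta,\theta)\,dx\,d\mu$. This is a Gaussian probability measure, with density proportional to
$$\exp(-3|\theta|^2-2|y-\alpha|^2-|z-\beta|^2).$$
Completing squares shows that, given $x$, the target $\tau$ has mean $w$ and covariance
$$C_0=\tfrac54sP+4tP^\perp.\tag{3}$$
Also $\mathbb E|\theta|^2=m/3$ and $\mathbb E|w|^2\le\frac43tm$. The next lemma will show that a physical measurement leaves more uncertainty than (3).

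**Lemma 5 (Uncertainty).** Let $f(\theta)$ be holomorphic in $\alpha$ and antiholomorphic in $\beta$. Suppose that $|f|^2d\mu$ is a probability measure with finite second moments. Then the covariance $C$ of $\tau$ under this measure satisfies
$$C\ge\tfrac{25}{16}sP\qquad\text{and}\qquad C\ge4tP^\perp.\tag{4}$$

The following proposition turns this difference into a gap in risk.

**Proposition 1.** Assume $tm\le d$, and suppose that the following are given.

1. Measurable families of channels $\Phi_w,\Phi'_w:X\to Y$ and numbers $\delta(w)\in[0,1]$ such that $\Phi_w^{\otimes n}=\mathcal G(w)+\mathcal B(w)$, where $\mathcal G$ is $N$-admissible and $0\le\mathcal B(w)\le\delta(w)\Phi_w'^{\otimes n}$.
2. A loss $\ell_\tau(\Phi)$, affine in the channel $\Phi$, with $0\le\ell_\tau\le1+|\tau|^2/d$. As a function of $\tau$ it is $\langle\tau,R_\Phi\tau\rangle$ plus a real-affine term, and $\ell_\tau(\Phi_w)=\langle\tau-w,R_{\Phi_w}(\tau-w)\rangle$.
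3. An affine function $\lambda$ on channels, with $|\lambda|\le2$, such that $\mathrm{tr}[R_\Phi(C-C_0)]\ge\lambda(\Phi)$ for all $\Phi$ and all $C$ satisfying (4).

Put $\nu(\theta)=7+16|\theta|^2/m$ and $\eta=\mathbb E[\delta(w)e^{2|\alpha|^2}\nu(\theta)]$. Then
$$\Gamma_n\ge\frac{\mathbb E\lambda(\Phi_w)-\eta}{26+2\eta}.$$

*Proof.* We first construct the protocol. Consider the map-valued kernel
$$\Lambda(\theta,\theta')=\int\big[k_x^-\,\Phi_w^{\otimes n}+k_x^+\,\delta(w)\,\Phi_w'^{\otimes n}\big]dx .$$
Its integrand equals
$$k_x^-\mathcal G+(k_x^-+k_x^+)\mathcal B+k_x^+(\delta\,\Phi_w'^{\otimes n}-\mathcal B).$$
By Lemma 3, the Choi matrices of $\Lambda$ form a positive semidefinite kernel. Factoring this kernel gives operators $W_\theta:X^{\otimes n}\to Y^{\otimes n}\otimes\mathcal E$ with $\Lambda(\theta,\theta')=\mathrm{tr}_{\mathcal E}[W_\theta\cdot W_{\theta'}^\dagger]$.

Let $\phi_\theta$ be the image under $W_\theta$ of a fixed unit vector. Trace preservation gives
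$$W_{\theta'}^\dagger W_\theta=\langle\phi_{\theta'},\phi_\theta\rangle I,\qquad\langle\phi_{\theta'},\phi_\theta\rangle=\int(k_x^-+\delta k_x^+)\,dx .$$
This scalar kernel is continuous, holomorphic in $\alpha$ and antiholomorphic in $\beta$, and $|\phi_\theta|^2\le2e^{3|\theta|^2}$. The assignment $\phi_\theta\otimes\xi\mapsto W_\theta\xi$ extends to an isometry. It defines a channel $\mathbb Q$ whose training register is the closed span of the $\phi_\theta$. Each $\Lambda(\theta,\theta')$ is a linear combination of product channels, so $\mathbb Q$ is non-signalling for every subset of outputs.

Choose a dense sequence of parameters. Let $A_j$ be the span of the first $j$ corresponding vectors, and let $\phi_\theta^j$ be the projection of $\phi_\theta$ onto $A_j$. Then $\phi_\theta^j\to\phi_\theta$. Fix $\Gamma>\Gamma_n$, and let $\tilde{\mathbb Q}$ be a measure-first protocol that approximates the restriction of $\mathbb Q$ to $A_j$ within $\Gamma$. Write $\mathbb Q|_\phi$ for the single-instance channel obtained with the normalized training vector $\phi$.

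We compare the two protocols through the affine functional
$$\Delta_\theta(\Phi)=\ell_\tau(\Phi)-\mathrm{tr}[R_\Phi C_0]-\lambda(\Phi).$$
Condition 2 implies $0\le R_\Phi\le I/d$. Together with $tm\le d$, this gives $|\Delta_\theta|\le\nu(\theta)$. Since $k_x^+(\theta,\theta)=e^{2|\alpha|^2}k_x^-(\theta,\theta)$, we have $\int|\phi_\theta|^2\nu\,d\mu\le13+\eta$. By (3) and condition 2, $\mathbb E\Delta_\theta(\Phi_w)=-\mathbb E\lambda(\Phi_w)$. Hence
$$\int|\phi_\theta|^2\Delta_\theta(\mathbb Q|_{\phi_\theta})\,d\mu\le-\mathbb E\lambda(\Phi_w)+\eta.\tag{5}$$

For nonzero $\xi\in A_j$, Lemma 5 applies to $f(\theta)=\langle\xi,\phi_\theta\rangle$ after normalization. Under that measure, $\ell_\tau(\Phi)$ has mean
$$\ell_{\bar\tau}(\Phi)+\mathrm{tr}[R_\Phi C]\ge\mathrm{tr}[R_\Phi C],$$
where $\bar\tau$ is the mean of $\tau$. By condition 3, $\int|f|^2\Delta_\theta(\Phi)\,d\mu\ge0$ for every channel $\Phi$. Splitting the POVM of $\tilde{\mathbb Q}$ into rank-one parts gives
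$$\int|\phi^j_\theta|^2\Delta_\theta(\tilde{\mathbb Q}|_{\phi^j_\theta})\,d\mu\ge0.\tag{6}$$

Finally, Definition 2 says that $\Phi=\mathbb Q|_{\phi_\theta^j}$ and $\tilde\Phi=\tilde{\mathbb Q}|_{\phi_\theta^j}$ satisfy $\frac12\|\Phi-\tilde\Phi\|_\diamond\le\Gamma$. By [17], this distance is the least value of $\|\mathrm{tr}_YB\|_\infty$ over $B\ge0$ with $B\ge J(\Phi)-J(\tilde\Phi)$, where $J(\cdot)$ is the Choi matrix. Completing $B$ to $\Gamma$ times the Choi matrix of a channel shows that $\Phi-\tilde\Phi$ is $\Gamma$ times a difference of channels. Thus $|\Delta_\theta(\Phi)-\Delta_\theta(\tilde\Phi)|\le2\Gamma\nu(\theta)$.

Use this to replace $\tilde{\mathbb Q}$ by $\mathbb Q$ in (6), and let $j\to\infty$ by dominated convergence. With (5) we obtain $\mathbb E\lambda(\Phi_w)-\eta\le2\Gamma(13+\eta)$. ∎

*Proof of Theorem 2.* The gap $\Gamma_n$ is nonincreasing in $n$, since one can symmetrize and feed dummy inputs to the extra sites. It is nondecreasing in $d_X$ and $d_Y$, since the embedding of a smaller system has a channel as a left inverse.

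**(a)** Put $d=\lfloor d_X/2\rfloor$. By monotonicity it suffices to treat $X=\mathbb C^d\oplus\mathbb C^d$, a binary output, and $n\ge c_1d^2$ for a large universal constant $c_1$.

Let $\mathcal W=M_d$, and let $v$ be the $d\times2d$ matrix $7(I\ \ w)$. Let $\Phi_w$ be the binary measurement with effects
$$O_0=(I+v^\dagger v)^{-1},\qquad O_1=v^\dagger(I+vv^\dagger)^{-1}v=\begin{pmatrix}I\\w^\dagger\end{pmatrix}\Sigma_w\,(I\ \ w),$$
where $\Sigma_w=(\frac{50}{49}I+ww^\dagger)^{-1}$.

Up to the order of factors, the blocks of the Choi matrix of $\Phi_w^{\otimes n}$ are $(O_1^\top)^{\otimes k}\otimes(O_0^\top)^{\otimes(n-k)}$. Moreover,
$$O_1^\top=v^\top\big(I+(v^\top)^\dagger v^\top\big)^{-1}(v^\top)^\dagger.$$
Apply Lemma 4 to $v$ and to $v^\top$, with $\gamma=49$. Condition 1 follows with $N=784n$, $\Phi'_w=\Phi_w$ and $\delta=2e^{-n}$. Note that $td=d^2/N\le1/50$, so $tm\le d$.

For an arbitrary channel $\Phi$, let $O=\Phi^*(|1\rangle\langle1|)$ and let $\Sigma$ be its upper left block. Define
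$$\ell_\tau(\Phi)=\frac1d\,\mathrm{tr}\Big[(-\tau^\dagger\ \ I)\,O\begin{pmatrix}-\tau\\I\end{pmatrix}\Big].$$
Condition 2 holds, with $R_\Phi$ equal to left multiplication by $\Sigma/d$. For condition 3 take
$$\lambda(\Phi)=\frac{5s}{16d}\big(p-5d\,\mathrm{tr}(I-\Sigma)\big),$$
so that $|\lambda|\le2sd\le2$.

The required inequality is affine in $\Sigma$, and $0\le\Sigma\le I$. It therefore suffices to check it when $\Sigma$ is a projector. Then $dR_\Phi$ is a projector of corank $d\,\mathrm{tr}(I-\Sigma)$. Let $\Pi$ project onto the intersection of its range with that of $P$. By (4),
$$\mathrm{tr}[dR_\Phi(C-4tP^\perp)]\ge\mathrm{tr}[\Pi(C-4tP^\perp)]=\mathrm{tr}[\Pi C]\ge\tfrac{25}{16}s\big(p-d\,\mathrm{tr}(I-\Sigma)\big).$$
Subtracting $\frac54s\,\mathrm{tr}[dR_\Phi P]\le\frac54sp$ proves condition 3.

Since $I-\Sigma_w\le I/49+ww^\dagger$, we have
$$5d\,\mathbb E\,\mathrm{tr}(I-\Sigma_w)\le d^2\big(\tfrac5{49}+\tfrac{20}3td\big)\le d^2/4.$$
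Using $p\ge d^2/2$, we get
$$\mathbb E\lambda(\Phi_w)\ge\frac{5sd}{64}=\frac{5}{64\cdot784\,\kappa^2}\,\frac{d^2}{n}.$$
A Gaussian integral gives $\eta\le46\cdot3^{d^2}e^{-n}$. For large $c_1$ this is at most half of the last bound, and Proposition 1 proves (a).

**(b)** Put
$$d=\min\{d_X,\lfloor(d_Y-1)/2\rfloor\},\qquad q=d\lfloor(d_Y-1)/(2d)\rfloor,\qquad r=qd.$$
Then $d\ge\min\{d_X,d_Y\}/4$ and $q\ge d_Y/6$. By monotonicity we may take $X=\mathbb C^d$ and $Y=Y^0\oplus Y^1\oplus\mathbb C|\bot\rangle$, with $\dim Y^0=\dim Y^1=q$.

The Weyl operators into each $d$-dimensional block of $Y^0$ give isometries $V_1,\dots,V_r:X\to Y^0$ with $\mathrm{tr}\,V_e^\dagger V_f=d\,\delta_{ef}$. Let $\mathcal W$ consist of the tuples $w=(w_1,\dots,w_r)$ of maps $X\to Y^1$, each cut into $d\times d$ blocks. Define
$$v=\frac1{\sqrt{dr}}\sum_e(V_e+w_e)\otimes|e\rangle,\qquad T=(I+v^\dagger v)^{-1},\qquad\sigma=\det T .$$
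Then $v^\dagger v=\frac1d\big(I+\frac1r\sum_ew_e^\dagger w_e\big)$, and Lemma 4 applies with $\gamma=1/(dr)$.

Let $\Pi^-_k$ be the antisymmetric projector on $X^{\otimes k}$. We have
$$\sigma^{-1}(I-T)=\sum_{k=1}^dk\;\mathrm{tr}_{2:k}\big[\Pi_k^-(v^\dagger v)^{\otimes k}\Pi_k^-\big].$$
Indeed, in an eigenbasis of $v^\dagger v$ with eigenvalues $g_i$, both sides are diagonal with entries $g_i\prod_{j\ne i}(1+g_j)$. Hence $I-T=\sigma\big(v^\dagger v+\sum_jL_j^\dagger L_j\big)$, where the $L_j$ are holomorphic polynomials in $w$. Define the channel $\Phi_w=\Phi^0+\Phi^1$ by
$$\Phi^0(\rho)=\mathrm{tr}[T\rho]\,|\bot\rangle\langle\bot|,\qquad\Phi^1(\rho)=\sigma\,\mathrm{tr}_{\mathbb C^r}[v\rho v^\dagger]+\sigma\sum_j\mathrm{tr}[L_j\rho L_j^\dagger]\,|\bot\rangle\langle\bot| .$$
The Choi matrix of $\Phi^1$ has the form $\sigma FF^\dagger$ with $F$ a holomorphic polynomial.

Expand $\Phi_w^{\otimes n}$, with $n$ large. Consider the terms with $k\le4n/d$ factors $\Phi^1$, and apply Lemma 4 to $\sigma^k$ and to $(T^\top)^{\otimes(n-k)}$. The sum of these terms is an $N$-admissible $\mathcal G$, with $N=16n/(dr)$, plus a remainder between $0$ and $2e^{-n}\Phi_w^{\otimes n}$. The other terms sum to at most $2^{-4n/d}(\Phi^0+2\Phi^1)^{\otimes n}$.

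If $\|w\|_*\le1$, then $(\Phi^0+2\Phi^1)^*(I)=2I-T\le c_dI$, where $c_d=\min\{2,1+2/d\}$. Sending the deficit to $\bot$ gives a channel $\Phi'_w$ with $\Phi_w\le\Phi^0+2\Phi^1\le c_d\Phi_w'$. For these $w$, condition 1 holds with
$$\delta=2(2/e)^n+e^{-n/(2d)}.$$
If $\|w\|_*>1$, take $\Phi_w'=\Phi_w$ and $\delta=1$. This case requires $|x|^2>1/t=16n/(d^2r)$. The Gaussian measure tilted by $e^{2|\alpha|^2}$ is finite and independent of $n$, so $\eta$ decays exponentially in $n$.

For a channel $\Phi$ with Kraus operators $K_i$, write the $Y^0$ part of $K_i$ as $\sum_ea_{ie}V_e$ and its $Y^1$ part as $b_i$. Define
$$\ell_\tau(\Phi)=\frac1d\sum_i\Big|b_i-\sum_ea_{ie}\tau_e\Big|^2 .$$
This is linear in the Choi matrix. It is at most $1+|\tau|^2/d$ by Cauchy–Schwarz, because $\sum_i\big(|b_i|^2/d+\sum_e|a_{ie}|^2\big)\le1$. Also $\ell_\tau(\Phi_w)=\sigma|\tau-w|^2/(d^2r)$, so condition 2 holds.

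On $\mathcal W=\mathbb C^r\otimes\mathrm{Hom}(X,Y^1)$ we have $R_\Phi=\Sigma\otimes I/d$, where $\Sigma_{ef}=\sum_i\bar a_{ie}a_{if}$. We also have $P=I\otimes P_1$, with $P_1$ of rank at least $qd/2$. These operators commute, so (4) gives
$$\mathrm{tr}[R_\Phi(C-C_0)]\ge\tfrac5{16}s\,\mathrm{tr}[R_\Phi P]\ge\tfrac5{32}sq\,\mathrm{tr}\,\Sigma=:\lambda(\Phi).$$
For large $n$, both $|\lambda|\le2$ and $tm\le d$ hold.

For $\Phi_w$ we have $\mathrm{tr}\,\Sigma=\sigma/d$, and $\mathbb E\sigma\to(1+1/d)^{-d}\ge1/e$. Since $s=d^3q/(16\kappa^2n)$, Proposition 1 gives $\liminf n\Gamma_n\ge c\,d^2q^2$ with a universal $c>0$. This proves (b).

**(c)** Let $X$ be a uniform classical bit $x$, with a copy in $Y'$, and let the answers be $y\in\{-1,0,1\}$. Let $\sigma_0,\sigma_1$ be anticommuting Pauli matrices. For $j\in\{0,1\}$ and $b=\pm1$, consider the problem with $\rho_A=(I+b\sigma_j)/2$ and $S=(\frac32-g)/4$, where the score is
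$$g=2by\,\delta_{xj}-|y|/2.$$
Averaged over these four problems, $g\rho_A$ equals $\frac12(y\sigma_x-|y|/2)$.

A measure-first protocol defines a joint POVM $M_{y_0y_1}$ for its answers to the two inputs. Its average score is
$$\frac14\sum_{y_0,y_1}\mathrm{tr}\Big[M_{y_0y_1}\sum_x\big(y_x\sigma_x-|y_x|/2\big)\Big]\le\frac14,$$
because the inner sum has largest eigenvalue $0$, $\frac12$ or $\sqrt2-1$.

Let $\mathbb Q$ read all inputs, choose a most frequent value $x$, and measure $\sigma_x$. It reports the outcome on the instances equal to $x$, and $0$ on the others. These instances have average scores $\frac12$ and $0$, respectively. The overall score is $\frac14+\mathbb E|U|/(4n)$, where $U$ is a sum of $n$ independent uniform signs. By Hölder's inequality,
$$\mathbb E|U|\ge(\mathbb EU^2)^{3/2}(\mathbb EU^4)^{-1/2}\ge\sqrt{n/3}.$$
The average gap in risk is thus at least $1/(16\sqrt{3n})\ge1/(28\sqrt n)$. ∎

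## Proofs of the lemmas

*Proof of Lemma 1.* The element $G_n$ is central in the group algebra of $S_n$, which gives the commutation relations. Each permutation is uniquely of the form $\pi'$ or $\pi'(i\ n)$ with $\pi'\in S_{n-1}$. The first form has one more cycle than $\pi'$, and the second has equally many. This gives the recursion.

Let $\Xi:X\to Z$ have independent standard complex Gaussian entries. Wick's formula gives $\mathbb E|\Xi\rangle\langle\Xi|^{\otimes n}=n!\,\Pi_n$. In the polar decomposition of $\Xi$, the isometry is Haar distributed and independent of $\Xi^\dagger\Xi$. The operator $\Omega=\int|V\rangle\langle V|^{\otimes n}dV$ commutes with $U^{\otimes n}$ for every unitary $U$ on $X$, and hence with the $n$th tensor power of every matrix on $X$. Therefore
$$n!\,\Pi_n=\mathbb E\big[((\Xi^\dagger\Xi)^\top)^{\otimes n}\big]\,\Omega.$$
Tracing out $Z^{\otimes n}$ identifies the expectation as $G_n$. It is positive definite because $D\ge d$. ∎

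*Proof of Lemma 2.* The case $d=1$ is trivial. For $d\ge2$ we use the volume ratio theorem [14]. It states that if a symmetric convex body in $\mathbb R^k$ contains the unit ball and has at most $a^k$ times its volume, then for each $j<k$ some $j$-dimensional central section lies in the ball of radius $(4\pi a)^{k/(k-j)}$.

The body $\{u\in M_d:\|u\|_1\le\sqrt d\}$ contains the Hilbert–Schmidt unit ball. By Urysohn's inequality we may take $a=\sqrt d\,\mathbb E\|u\|_\infty$, with $u$ uniform on the unit sphere. This is bounded by a universal constant, since a standard Gaussian $d\times d$ matrix has expected operator norm $O(\sqrt d)$.

Take $k=2d^2$ and $j=\lceil3d^2/2\rceil$, so that $k/(k-j)\le5$. We obtain a real subspace $\mathcal S$ on which $|u|\le\kappa\|u\|_1/\sqrt d$. The complex subspace $\mathcal P_0=\mathcal S\cap i\mathcal S$ has complex dimension at least $d^2/2$.

For $\alpha\in\mathcal P_0$, the functional $\langle\alpha,\cdot\rangle$ on $(\mathcal P_0,\|\cdot\|_1)$ has norm at most $\kappa|\alpha|/\sqrt d$. A Hahn–Banach extension to $M_d$ is represented by the required matrix. ∎

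*Proof of Lemma 3.* Since $\mathcal G$ is bounded and its constituents are positive, Fubini's theorem reduces the claim to a single term (2), with $F$ a column. Fix parameters $\theta_j$ and vectors $\xi_j$. Define $G>0$ and holomorphic functions $f_j$ by
$$\langle x,Gx\rangle=2|y|^2+|z|^2+|Lw|^2,\qquad f_j(x)=\xi_j^\dagger F(w)\,e^{\langle\beta_j,x\rangle-\langle u,Lw\rangle}.$$
Up to a positive factor, the quadratic form of the kernel is
$$\sum_{j,k}e^{-\langle\alpha_k,\alpha_j\rangle}\int f_j(x)\overline{f_k(x)}\,e^{2\langle x,\alpha_j\rangle+2\langle\alpha_k,x\rangle-\langle x,Gx\rangle}dx .$$
Term by term, this equals
$$\sum_{j,k}e^{\langle\alpha_k,(4G^{-1}-I)\alpha_j\rangle}\int f_j(x+2G^{-1}\alpha_j)\,\overline{f_k(x+2G^{-1}\alpha_k)}\,e^{-\langle x,Gx\rangle}dx .$$
For exponentials $f_j=e^{\langle c_j,x\rangle}$, the equality follows from
$$\int e^{\langle a,x\rangle+\langle x,b\rangle-\langle x,Gx\rangle}dx=\frac{\pi^m}{\det G}\,e^{\langle a,G^{-1}b\rangle}.$$
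Polynomial factors are obtained by differentiating in the $c_j$.

The integrals in the second sum form a Gram matrix. By the Schur product theorem, it suffices to prove $4\langle\alpha,G^{-1}\alpha\rangle\ge|\alpha|^2$ for $\alpha$ in the range of $P$.

Apply Lemma 2 in each block to get $a$ with $Pa=\alpha$ and $\|a\|_*\le\kappa|\alpha|/\sqrt d$. Then $|a|\le\kappa|\alpha|$. For $x=\alpha+\kappa^{-1}P^\perp a$ we have $w=\sqrt s\,a$, so
$$\langle x,Gx\rangle\le2|\alpha|^2+|\alpha|^2+Ns\kappa^2|\alpha|^2/d=4|\alpha|^2 .$$
By Cauchy–Schwarz,
$$|\alpha|^4=|\langle\alpha,x\rangle|^2\le\langle\alpha,G^{-1}\alpha\rangle\langle x,Gx\rangle\le4|\alpha|^2\langle\alpha,G^{-1}\alpha\rangle,$$
as required. ∎

*Proof of Lemma 4.* The case $k=0$ is trivial. Let $\Xi$ be a standard complex Gaussian $l\times l$ matrix, and put $\Omega=\mathbb E(\Xi\Xi^\dagger)^{\otimes k}$. This matrix is positive definite and commutes with $k$th tensor powers. The substitution $\Xi\mapsto T^{1/2}\Xi$ gives
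$$T^{\otimes k}=\det(I+v^\dagger v)^l\;\mathbb E\big[\Omega^{-1/2}(\Xi\Xi^\dagger)^{\otimes k}\Omega^{-1/2}\,e^{-|v\Xi|^2}\big].$$
Transposition affects only the positive matrix inside the expectation, which does not depend on $w$. Similarly, $(\det T)^k=\mathbb E\,e^{-|v\Xi|^2}$ with $\Xi$ of size $l\times k$.

By Cauchy–Binet, $\det(I+v^\dagger v)$ is a sum of squared moduli of holomorphic polynomials. Also $|(v(w)-v(0))\Xi|^2\le\gamma|\Xi|^2\|w\|_*^2$. Restricting the expectations to $|\Xi|^2\le8n$ therefore gives an $8\gamma n$-admissible $\mathcal G\le\mathcal T$.

To bound the omitted part, write $\Xi=\sqrt\varrho\,\Xi_0$ with $|\Xi_0|=1$. For fixed $\Xi_0$ and $w$, the integrand is a fixed positive matrix times
$$\varrho^{a-1}e^{-\varrho(1+|v\Xi_0|^2)}d\varrho,$$
where $a=k+l^2$ or $a=kl$. The fraction coming from $\varrho>8n$ is at most the probability that a $\mathrm{Gamma}(a,1)$ variable exceeds $8n$. By Chernoff's bound and $a\le4n$, this is at most $2^ae^{-4n}\le e^{-n}$. ∎

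*Proof of Lemma 5.* For an entire function $h$ and any $c\in\mathbb C$,
$$\int|\zeta-c|^2|h(\zeta)|^2e^{-4|\zeta|^2}d\zeta\ge\frac14\int|h(\zeta)|^2e^{-4|\zeta|^2}d\zeta .$$
For $c=0$ this holds because the monomials $\zeta^j$ are orthogonal and give the ratios $(j+1)/4$. The general case follows on replacing $h$ by $h(\zeta+c)e^{-4\bar c\zeta}$. By conjugation, the inequality also holds for antiholomorphic $h$.

Let $u\in\mathcal W$ with $Pu\ne0$, and let $\zeta$ be the coordinate of $\alpha$ along $Pu$. With $\bar\tau$ the mean of $\tau$,
$$\langle u,\tau-\bar\tau\rangle=\tfrac52\sqrt s\,|Pu|\,(\zeta-c),$$
where $c$ depends only on the other coordinates of $\theta$. Integrating first over $\zeta$ gives $\langle u,Cu\rangle\ge\frac{25}{16}s|Pu|^2$. Using the coordinate of $\beta$ along $P^\perp u$ instead gives $\langle u,Cu\rangle\ge4t|P^\perp u|^2$. ∎
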